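# A Forest Criterion for the Stability of Backpressure with Shared Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study backpressure in acyclic fluid networks where each commodity has a fixed route, a constant arrival rate, an unbounded source buffer and its own link capacities. Commodities interact only through finite shared buffers. We ask whether such a network can be unstable when no commodity is overloaded. For ideal backpressure and its sufficiently steep ODE approximations, we prove that the network is stable for all capacities, buffer sizes and loads below one if and only if the commodity–buffer incidence graph is a forest. On any acyclic routes, stability holds when the loads sum to less than one, and this bound is sharp already for two switches in series. In particular, for suitable capacities and buffers, $n$ commodities with loads slightly above $1/n$ can have linearly growing backlog, although the ODE has a unique equilibrium that is locally stable.

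## I. Introduction

A lossless network stops transmitting to a node whose buffer is full. When several commodities share that buffer, congestion in one of them slows the others. A basic design question is whether the network stays stable once every commodity has enough capacity on every link of its route.

With unbounded buffers, the backpressure policy of Tassiulas and Ephremides [2] stabilizes all arrival rates inside the capacity region. Wu, Wu and Modiano [1] introduced an ordinary differential equation (ODE) model of backpressure with finite buffers. For one shared buffer, they showed that an overloaded commodity can squeeze out an underloaded one. They left general networks with shared buffers open.

We ask whether an overloaded commodity is needed at all. A commodity that is merely clearing a backlog also fills buffers, and it creates backlog for others while doing so. Commodities might therefore take turns squeezing each other out forever.

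The example in Fig. 1 shows that this happens. Each commodity uses only 51% of its bottleneck capacity, no link is shared, and the routes are acyclic. Nevertheless, from suitable initial states the backlog of commodity 2 grows linearly.

```
source 1 --M^12--> +-------+ --M^7--> +-------+ --M^6--> destination 1
                   |   A   |          |   B   |
source 2 --M^6---> +-------+ --M^5--> +-------+ --M^3--> destination 2
                   buffer 1           buffer δ
```

*Fig. 1. Two switches in series, with $\delta$ small and $M$ large. Labels are capacities. Commodity 2 fills $A$, then blocks commodity 1 at $B$ until that batch has left. Commodity 1 then blocks commodity 2 at $A$ until its own backlog is cleared, and the cycle repeats.*

Earlier work on finite buffers gives guarantees when commodities have separate buffers [3], [4], or when there is a single commodity and the dynamics are monotone [5]. For multi-commodity road networks with shared space, Sipione and Como [6] prove local stability of the free-flow equilibrium and estimate its basin. For single-commodity traffic with first-in first-out junctions, Coogan and Arcak [7] prove global stability on polytrees, and a computer-assisted counterexample on another acyclic network is announced in [8]. In those two works, a junction ties its outgoing flows together. Here each commodity has its own queue, and even a two-node line can be unstable. To our knowledge, no necessary and sufficient condition on the routes was known for shared buffers.

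Our results concern fixed acyclic routes with per-commodity link capacities, under ideal or sufficiently steep backpressure.

1. The network is stable for all capacities, buffers and loads below one exactly when its commodity–buffer incidence graph is a forest (Theorem 5).
2. The network is always stable when the loads sum to less than one. For every $n\ge2$, two switches with $n$ commodities show that this is sharp (Theorems 2 and 3).
3. A unique, locally stable equilibrium does not imply bounded queues (Section III-C).

The instability results use specially chosen, widely separated capacities.

Growth through alternating starvation goes back to Kumar and Seidman [9] and Rybko and Stolyar [10], and the constraint on the sum of the loads resembles a virtual station [11]. Those examples rely on shared servers and on routes that form a directed cycle. Our networks have neither, and the feedback comes from blocking. Classifying the networks that are stable under every admissible load follows the idea of universal stability [12], and our compactness argument is in the spirit of fluid limits [13].

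## II. Systems without Sharing Cycles

### A. Basic Setting

There are $N$ internal nodes, numbered $1,\dots,N$, and $C$ commodities. Commodity $p$ arrives at rate $\lambda_p\ge0$ at its own source, which has an unbounded buffer. It visits a fixed increasing sequence of internal nodes and then reaches its destination. Each hop is a link $e$ that belongs to $p$ alone, with capacity $c_e>0$ and head $h(e)$. Commodities that make the same hop use parallel links.

Let $\mu_p$ be the smallest capacity on the route of $p$. The *load* of $p$ is $\rho_p=\lambda_p/\mu_p$. The *sharing graph* is the undirected bipartite graph that joins each commodity to the internal nodes it visits.

We write $q_v^p\ge0$ for the queue of $p$ at $v$, with value $0$ at the destination. Commodity $p$ is *present* at $v$ if $q_v^p>0$. Its source queue is $x_p$ and its total backlog is $L_p$, and we put $|q|=\sum_pL_p$. Node $j$ has buffer size $b_j>0$, so $Q_j:=\sum_pq_j^p\le b_j$.

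For a link $e=(u,v)$ of $p$, put $d_e=q_u^p-q_v^p$. The links of $p$ *after* $j$ are those leaving $j$ or a later node. The link of $p$ into $j$ has capacity $c_j^p$ and rate $g_j^p$. Each queue obeys
$$\dot q_v^p=g_{\rm in}-g_{\rm out},\tag{1}$$
where $g_{\rm in}=\lambda_p$ at the source. The backpressure policy of [1] is
$$g_e=c_e\,\sigma(d_e)\,\beta_{h(e)},\qquad \beta_j=\sigma(b_j-Q_j),\tag{2}$$
with $\beta=1$ at destinations.

We allow any *$\varepsilon$-gate* $\sigma$. This is a Lipschitz function into $[0,1]$ that vanishes on $(-\infty,0]$ and is at least $1-\varepsilon$ on $(\varepsilon,\infty)$. The logistic gate of [1] qualifies after we subtract its exponentially small value at $0$ and take the positive part. That correction keeps the queues feasible. The following definition covers both the ODE and its steep limit.

**Definition 1.** For $0\le\varepsilon\le1/2$, an *$\varepsilon$-trajectory* is a feasible, absolutely continuous solution of (1), with measurable rates $g_e$ and factors $\beta_j\in[0,1]$, such that almost everywhere:

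- (P1) $0\le g_e\le c_e\beta_{h(e)}$, and $g_e=0$ if $d_e<0$;
- (P2) $g_e\ge(1-\varepsilon)c_e\beta_{h(e)}$ if $d_e>\varepsilon$;
- (P3) $\beta_j\ge1-\varepsilon$ if $Q_j<b_j-\varepsilon$.

A $0$-trajectory is called *ideal*.

Every solution of (1)–(2) with an $\varepsilon$-gate is an $\varepsilon$-trajectory. We never assume that ideal trajectories are unique.

**Definition 2.** The network is *stable* if the following two properties hold.

- Every ideal trajectory is zero from time $O(|q(0)|)$ on.
- For every $\eta>0$ and all sufficiently small $\varepsilon$, every $\varepsilon$-trajectory has $\limsup_t|q(t)|\le\eta$.

The network is *divergent* if there is a state from which, for all sufficiently small $\varepsilon\ge0$, every $\varepsilon$-trajectory has $\liminf_t|q(t)|/t>0$.

A state is *ordered* if all $d_e\ge0$. When $d_e<0$, (P1) gives $\dot d_e\ge0$. Hence a trajectory that starts ordered stays ordered.

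### B. Stability Analysis

*1) Local Result.* We first determine the rates at a single instant. Put $\hat c_e=c_e\beta_{h(e)}$. A Lipschitz function has zero derivative almost everywhere on its zero set. We use this fact throughout, and all statements about rates are meant for almost every time.

**Lemma 1.** *Along an ideal trajectory the following hold.*

*(a) Suppose $p$ is present at an internal node $j$ and $d_e\ge0$ on its links after $j$. Then $r\dot q_j^p=g_j^p-\hat c_e$ for some $1\le r\le N$ and some link $e$ of $p$ after $j$.*

*(b) Suppose $\beta_j<1$ and $d_e\ge0$ on all links after $j$. Then some $p$ present at $j$ has a link $e$ after $j$ with $c_j^p\beta_j\ge\hat c_e$.*

*(c) If $L_p>0$, then $p$ departs from the network at rate $\hat c_e$, where $e$ leaves its last nonempty queue.*

*Proof.* (a) Take the maximal run of equal queues of $p$ that starts at $j$. They have equal derivatives. The link $e$ leaving the run has $d_e>0$, so it carries $\hat c_e$. Sum (1) over the run.

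(b) Node $j$ is full, so $\dot Q_j=0$. Absent commodities have $\dot q_j^p=0$, so some present commodity has $\dot q_j^p\ge0$. Apply (a) and $g_j^p\le c_j^p\beta_j$.

(c) The link $e$ carries $\hat c_e$, and all later queues of $p$ have zero derivative. ∎

The next lemma carries estimates from ideal trajectories to the ODE. It is proved in Appendix A.

**Lemma 2.** *(a) Given $T,\eta>0$, for all small $\varepsilon$, every $\varepsilon$-trajectory is within $\eta$ of an ideal trajectory on $[0,T]$.*

*(b) Let $Y\ge0$ be a Lipschitz function of the state, $\mathcal O$ a set of states, and $r\in\mathbb R$. Suppose $\dot Y\le r$ along ideal trajectories whenever $q\in\mathcal O$ and $Y>0$. Given $\eta>0$, for all small $\varepsilon$,*
$$Y(t)\le[Y(s)+(r+\eta)(t-s)]^++\eta$$
*along every $\varepsilon$-trajectory that stays at distance at least $\eta$ from the states outside $\mathcal O$ during $[s,t]$.*

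*Both parts remain true when all trajectories are required to be ordered.*

*2) Global Result.* For a set $S$ of commodities, put $\gamma=1$ at destinations. In decreasing order of $j$, define
$$\gamma_j=\min\Big(\{1\}\cup\big\{c_e\gamma_{h(e)}/c_j^p:\ p\in S\text{ visits }j,\ e\text{ is a link of }p\text{ after }j\big\}\Big).\tag{3}$$
These numbers are positive. If the state is ordered and only commodities of $S$ have backlog, then Lemma 1(b) and induction give $\beta_j\ge\gamma_j$. Call $p\in S$ *protected in $S$* if $c_e\gamma_{h(e)}\ge\mu_p$ on all its links.

**Lemma 3.** *If the sharing graph is a forest, every nonempty $S$ contains a protected commodity.*

*Proof.* Suppose not. For each node with $\gamma_j<1$, fix a commodity $o(j)\in S$ that attains the minimum in (3). For each $p\in S$, let $j(p)$ be the head of the last link of $p$ that minimizes $c_e\gamma_{h(e)}$. This minimum is below $\mu_p$, so $\gamma_{j(p)}<1$.

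We have $o(j(p))\ne p$, since otherwise (3) would give a later minimizing link. It follows that $j(o(v))\ne v$ whenever $\gamma_v<1$. Thus $p,\ j(p),\ o(j(p)),\dots$ is an infinite walk in the sharing graph that never reverses its previous step. A finite forest has no such walk. ∎

**Theorem 1.** *If the sharing graph is a forest and all $\rho_p<1$, the network is stable, whatever the capacities and buffer sizes.*

*Proof.* By Lemma 3, we can number the commodities so that each $p$ is protected in $\{p,\dots,C\}$. Form a list $Y_1,Y_2,\dots$ of functions. It begins with the functions $(-d_e)^+$, in decreasing order of the tail of $e$, where sources count as $0$. It ends with $L_1,\dots,L_C$. We claim that along an ideal trajectory the first positive entry decreases at a rate at least some fixed $\nu>0$.

Suppose that entry is $(-d_e)^+$, where $e=(u,j)$ belongs to $p$. Then $g_e=0$, $\dot q_u^p\ge0$ and $q_j^p>0$. No link with tail at least $j$ has a negative differential. Hence $\beta\ge\gamma$ at the nodes from $j$ on, with $\gamma$ computed for the set of all commodities. Lemma 1(a) gives $\dot q_j^p\le-\min_{e'}c_{e'}\gamma_{h(e')}/N$.

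Suppose instead that the entry is $L_p$. Then the state is ordered, and only $p,\dots,C$ can have backlog. Lemma 1(c) gives $\dot L_p\le\lambda_p-\mu_p$. This proves the claim.

Let $K$ bound all $|\dot Y_k|$. Choose weights $w_k\ge1$, from last to first, with $\nu w_k\ge1+K\sum_{l>k}w_l$. Then $V=\sum_kw_kY_k$ satisfies $|q|\le V=O(|q|)$, and $\dot V\le-1$ whenever $V>0$. Lemma 2(b) completes the proof. ∎

Thus a forest has a hidden priority order, which depends only on the routes and capacities. The proof works for any acyclic network in which protected commodities can be removed one at a time. For example, if capacities never decrease along a route, then $\gamma\equiv1$ and all loads below one are stable.

## III. Systems with Sharing Cycles

### A. Stability Analysis

Without the forest condition, one guarantee remains.

**Theorem 2.** *If $\sum_p\rho_p<1$, the network is stable.*

*Proof.* Consider an ideal trajectory at a nonzero state. Take a commodity $p$ present at the highest-numbered nonempty node, with sources counted as $0$. Its next node is empty, so by Lemma 1(c) it departs at rate at least $\mu_p$. Hence $\sum_pL_p/\mu_p$ decreases at rate at least $1-\sum_p\rho_p$. Apply Lemma 2(b). ∎

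Theorem 2 treats the whole network as a single server, although no link is shared. The next theorem shows that this is the true worst case.

**Theorem 3.** *Consider $n\ge2$ commodities that all visit a node $A$ and later a node $B$. Suppose no node before $B$, other than $A$, is visited by two of them. Let $\rho_i\in(0,1)$ satisfy*
$$\rho_1+\dots+\rho_{n-1}<1<\rho_1+\dots+\rho_n.$$
*Then there are capacities and buffer sizes for which the network with these loads is divergent.*

The proof is in Appendix B. It nests the cycle of Fig. 1 on separated time scales. Each batch of commodity $k$ blocks commodities $1,\dots,k-1$. These then clear their backlog essentially one at a time, while $k$ waits. As a result, commodity $k$ obtains at most about the fraction $1-\rho_1-\dots-\rho_{k-1}$ of its capacity.

Longer cycles of the sharing graph need a different mechanism, in which a backlog travels around the cycle and grows.

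**Theorem 4.** *Suppose the sharing graph has a cycle, but no two commodities share two nodes. Let the buffer sizes decrease strictly along every route. Then there are capacities for which the network is divergent, with load $3/4$ for the commodities of a shortest cycle and load $0$ for the others.*

The proof is in Appendix C. Together, these results give the criterion.

**Theorem 5.** *Fix acyclic routes. The network is stable for all capacities, buffer sizes and loads $\rho_p\in[0,1)$ if and only if the sharing graph is a forest. Otherwise some such choice makes it divergent.*

*Proof.* Theorem 1 covers forests. Suppose two commodities share two nodes, and let $A,B$ be their first two common nodes. Give these two commodities load $3/4$, leave the others empty with load $0$, and apply Theorem 3. In the remaining case, apply Theorem 4 with $b_j=N+1-j$. ∎

Reserving a separate part of buffer $j$ for commodity $p$ replaces the edge $\{p,j\}$ by an edge to a new leaf. The least number of such reservations that guarantees stability for all parameters is therefore the cycle rank of the sharing graph.

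### B. Existence of Equilibrium Point

In [1], stability is linked to the existence of an equilibrium, under a weak-coupling assumption at every state. The divergence above cannot be detected from equilibria.

**Theorem 6.** *Let $\sigma(x)=\min\{1,x^+/\varepsilon\}$ and $0<\rho_p<1$ for all $p$. For small $\varepsilon>0$, the ODE (1)–(2) has exactly one equilibrium, and it is locally exponentially stable.*

*Proof.* By the proof of Theorem 2, at a nonzero state some commodity of an ideal trajectory departs faster than it arrives. So the only constant ideal trajectory is zero. The compactness argument of Appendix A, applied to constant trajectories, shows that all equilibria tend to zero as $\varepsilon\to0$.

For small $\varepsilon$, every equilibrium therefore has all $\beta_j=1$. The equations $g_e=\lambda_p$ then force $d_e=\varepsilon\lambda_p/c_e\in(0,\varepsilon)$. These values determine one state, and that state is an equilibrium. Near it the ODE is affine, with Jacobian $-\varepsilon^{-1}\sum_ec_e\nabla d_e\nabla d_e^{\mathsf T}$. This matrix is negative definite because the $d_e$ determine $q$. ∎

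### C. Case Study: Two Switches in Series

Let $n\ge2$ commodities cross the two switches of Fig. 1, each with load $\rho$. If $\rho<1/n$, Theorem 2 gives stability for all capacities and buffers.

If $1/n<\rho<1/(n-1)$, Theorem 3 gives a divergent network. With a steep gate as in Theorem 6, its ODE has a unique, locally exponentially stable equilibrium, and it also has solutions that grow linearly. Taking $n$ large makes the utilization of every link arbitrarily small. Multiplying both buffers by a common factor only rescales queues and time, so the divergence persists with arbitrarily large buffers.

## IV. Conclusion

For backpressure on fixed acyclic routes with per-commodity link capacities, loads below one guarantee stability for all capacities and buffers exactly when the sharing graph is a forest. In the worst case, two shared buffers reduce $n$ separate channels to the capacity of one server. Our examples use very large capacity ratios, which we have not optimized. The worst case under bounded ratios, adaptive routing and stochastic packet models are left for future work.

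## References

[1] X. Wu, D. Wu and E. Modiano, "An ordinary differential equation framework for stability analysis of networks with finite buffers," arXiv:2411.03780, 2024.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[3] P. Giaccone, E. Leonardi and D. Shah, "Throughput region of finite-buffered networks," *IEEE Trans. Parallel Distrib. Syst.*, vol. 18, 2007.

[4] L. B. Le, E. Modiano and N. B. Shroff, "Optimal control of wireless networks with finite buffers," *Proc. IEEE INFOCOM*, 2010.

[5] G. Como, E. Lovisari and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," arXiv:1308.1993, 2013.

[6] D. Sipione and G. Como, "On the stability of dynamical multi-commodity flow networks," arXiv:2508.17804, 2025.

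[7] S. Coogan and M. Arcak, "Stability of traffic flow networks with a polytree topology," *Automatica*, vol. 66, 2016.

[8] S. Senge, "LAIF: Autoresearch for the rest of us," arXiv:2612.01141, Sec. 10.40.1, 2026.

[9] P. R. Kumar and T. I. Seidman, "Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[10] A. N. Rybko and A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Probl. Inf. Transm.*, vol. 28, 1992.

[11] J. G. Dai and J. H. Vande Vate, "The stability of two-station multitype fluid networks," *Oper. Res.*, vol. 48, 2000.

[12] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu and J. Kleinberg, "Universal-stability results and performance bounds for greedy contention-resolution protocols," *J. ACM*, vol. 48, 2001.

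[13] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, 1995.

## Appendix

### A. Proof of Lemma 2

(a) Suppose there are counterexamples with $\varepsilon\to0$. All coordinates have a common Lipschitz constant $K$. If a source starts above $\max_jb_j+KT+2$, subtract a constant so that it starts at this level. This affects neither (P1)–(P3) nor orderedness.

Along a subsequence, the same sources are shifted, the queues converge uniformly, and $(g,\beta)$ converges weakly in $L^2$. The constraints are linear in $(g,\beta)$. On a compact interval where the limit has $d_e<0$, $d_e>0$ or $Q_j<b_j$, the corresponding premise in (P1)–(P3) eventually holds along the subsequence. So the limit is ideal, and it is ordered if the counterexamples are. Adding the constants back gives ideal approximations, a contradiction. Applied to ODE solutions, the same argument shows that ideal trajectories exist from every state.

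(b) Consider a subinterval of length $u$ on which $Y\ge\eta/2$. If $u\le1$, part (a), with a sufficiently small error, bounds the increment of $Y$ by $ru+\eta/2$. For general $u$, summing gives the bound $ru+\eta(u+1)/2$. Apply this from the last time in $[s,t]$ at which $Y\le\eta/2$, or from $s$ if there is no such time. ∎

### B. Proof of Theorem 3

**Construction.** Put $R_k=\rho_1+\dots+\rho_k$. Choose $\delta$ small, and then $M$ large depending on $\delta$. Constants in $O(\cdot)$ depend only on the routes and loads. Set
$$\Lambda=M^{n+1},\qquad\mu_i=\Lambda^{n+1-i},\qquad T_i=1/\mu_i.$$
Commodity $i$ has capacity $\mu_i^2$ on its links up to $A$, capacity $M^i\mu_i$ from $A$ to $B$, and capacity $\mu_i$ after $B$. Buffers have size $2$ before $A$, size $1$ at $A$, size $2\delta$ strictly between $A$ and $B$, and size $\delta$ from $B$ on.

An amount $a$ of commodity $i$ counts as *work* $aT_i$. This work arrives at rate $\rho_i$ and departs at rate at most $1$. Let $Z_i\le1+O(\delta)$ be the amount of $i$ at $A$ and later nodes. Put
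$$W_k=\sum_{i\le k}L_iT_i,\qquad H_k=\sum_{m>k}Z_mT_m.$$
If $H_k\le\delta T_k$, then $\sum_{m>k}Z_m\le\delta/\Lambda$. Until the final step, trajectories are ideal and ordered.

Lemma 1(b) and induction from the destinations give $\beta=1$ at all nodes after $B$. At a node used by one commodity, the same lemma shows that the entering link satisfies $\hat c_e\ge\min\{c_e,\hat c_{e'}\}$ for some later link $e'$. Consequently,
$$\beta_B\ge M^{-i}\ \Longrightarrow\ \hat c_e\ge\mu_i\text{ on all links of }i\text{ after }A.\tag{4}$$

**(T1)** *If $\sum_{m>k}q_B^m<\delta$ and $W_k>0$, then $\dot W_k\le R_k-1$.*

We use Lemma 1(c) to find $i\le k$ that departs at rate $\mu_i$. This is immediate if some $i\le k$ is present at $B$ or later. Otherwise $\beta_B=1$, and (4) settles the case in which $Z_i>0$ for some $i\le k$. In the remaining case, $A$ holds only commodities $m>k$. By Lemma 1(b) and (4), either $\beta_A=1$ or $\beta_A\ge1/\mu_m$ for some $m>k$. So $\mu_i^2\beta_A\ge\mu_i$ for all $i\le k$. The link leaving the last nonempty queue of such an $i$ enters $A$ or an empty node, which proves the claim.

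**(T2)** *Suppose $x_k\ge2$ on $[s,t]$. Then $\int_s^t\beta_A=O(T_k)(t-s+T_k)$. The commodities $m>k$ bring at most $\delta(t-s+T_k)$ work into $A$, and*
$$H_k(t)\le[H_k(s)-(1-\delta)(t-s)]^++\delta T_k.$$

Among the links of $k$ up to $A$, take the last one with $d_e>0$. Its head holds $q_A^k\le1$ of commodity $k$, so the head is $A$ or is not full. This link carries at least $\mu_k^2\beta_A$. Each link of $k$ carries at most $\mu_k(t-s)+O(1)$ in total, which proves the first bound. The work of commodities $m>k$ enters $A$ at rate at most $n\mu_k\beta_A/\Lambda$, which proves the second.

If $H_k>0$, let $m$ be the largest index with $Z_m>0$. Lemma 1(b) gives $\beta_B\ge M^{-m}$. By (4) and Lemma 1(c), the work of $m$ departs at rate $1$. Integrating from the last zero of $H_k$, or from $s$, proves the third bound.

**(T3)** *If $q_A^k>\delta$ on $[s,t]$, each $i<k$ brings at most $\delta(t-s+T_k)$ work into $B$.*

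Apply the first argument of (T2) to the links of $k$ from $A$ to $B$. It gives $\int_s^t\beta_B=O(M^{-k})(t-s+T_k)$. The work of $i$ enters $B$ at rate at most $M^i\beta_B$.

**(T4)** *Suppose $k<n$, $W_k=O(T_k)$ and $\sum_{m>k}q_B^m\le\delta/2$. Then $W_k$ reaches zero within time $O(T_k)$, and meanwhile that sum grows by $O(1/M)$.*

Each $m>k$ enters $B$ at rate at most $M^m\mu_m\le\mu_k/M$. So (T1) applies for the required time.

**Rounds.** Call a time *$k$-ready* if $W_{k-1}=0$ and $q_B^k\le\delta/4$.

**Lemma 4.** *Let $2\le k\le n$. Suppose time $0$ is $k$-ready, and $x_k\ge2$ and $H_k\le\delta T_k$ on $[0,T_k]$. Then there is a $k$-ready time $s'=O(T_k)$ with $q_B^k(s')=O(1/M)$ and*
$$(1-R_{k-1})s'\ge(1-O(\delta))T_k.$$
*At most $(1+O(\delta))T_k$ work of commodity $k$ departs during $[0,s']$.*

We call $[0,s']$ a *round*. Suppose $s$ is $k$-ready, and $x_k\ge2$ and $H_k\le\delta T_k$ on $[s,t]$. Cutting $[s,t]$ into rounds and a remainder of length $O(T_k)$ gives
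$$\begin{gathered}W_{k-1}(t)=O(T_k),\\ \text{work of }k\text{ departing in }[s,t]\ \le\ (1-R_{k-1}+O(\delta))(t-s)+O(T_k).\end{gathered}\tag{5}$$

*Proof.* We use induction on $k$, so (5) is available for the indices $2,\dots,k-1$. Write $T=T_k$.

*Step 1: Commodity $k$ fills $A$.* Until time $\delta T/(2M^k)$, node $B$ holds less than $\delta$ of the commodities $m\ge k$. By (T1), $W_{k-1}$ stays zero. By (T2), the integral of $\beta_A$ over this interval is $O(T^2)$. This is less than the length of the interval, since $T\le M^{-n-1}$. Hence $A$ is full at some time $s_1$ in the interval, and $q_A^k(s_1)\ge1-\delta$.

*Step 2: The commodities $i<k$ build up backlog.* The quantity $Z_k$ falls at rate at most $\mu_k$, and $Z_k-q_A^k=O(\delta)$. So $q_A^k>\delta$ on $[s_1,\tau_0]$ for some $\tau_0=(1-O(\delta))T$. By (T3), at most $3\delta T$ work of each $i<k$ departs by time $\tau_0$. Since $x_i\ge L_i-O(1)$ and $T_i\le T/\Lambda$, there is $s_2=O(\delta)T$ such that $x_i>2$ on $[s_2,\tau_0]$ for all $i<k$.

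For $1\le i<k$, let $\tau_i\le\infty$ be the first time after $s_2$ at which $x_i=2$. Then
$$\text{work of }i\text{ departing in }[0,u]=O(\delta)(u+T)\qquad(u\le\tau_{i-1}).\tag{6}$$
For $i=1$ this was just shown. For $i\ge2$ it follows from (T2) for commodity $i-1$. Thus $L_iT_i\ge\rho_iT/2$ on $[\tau_0,\tau_{i-1}]$, and so $\tau_i\ge\tau_{i-1}+\rho_iT/3$.

*Step 3: The batch of commodity $k$ leaves.* For $i<k$ we have $H_i(s_2)\le(1+O(\delta))T$. By (T2), there is $s_3=(1+O(\delta))T<\tau_1$ such that
$$H_i\le\delta T_i\quad\text{on }[s_3,\tau_i].\tag{7}$$
By (T1), $W_{k-1}$ falls at rate at least $1-R_{k-1}$ on $[s_3,\tau_{k-1}]$. Since $W_{k-1}(s_3)\le s_3$, we get $\tau_{k-1}=O(T)$.

*Step 4: The backlogs clear in turn.* We prove by induction on $i=1,\dots,k-1$ that
$$W_i(\tau_i)=O(T_i),\qquad(1-R_i)\tau_i\ge(1-R_{i-1})\tau_{i-1}-O(\delta)T.\tag{8}$$
By (7) and (T4), the first assertion yields an $(i+1)$-ready time $\tau_i'\in[\tau_i,\tau_i+O(T_i)]$ at which $q_B^{i+1}=O(1/M)$.

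For $i\ge2$, apply (5) to commodity $i$ on $[\tau_{i-1}',\tau_i]$. Its hypotheses hold by (7). It gives $W_{i-1}(\tau_i)=O(T_i)$. It also bounds the work of $i$ departing in $[\tau_{i-1},\tau_i]$ by $(1-R_{i-1})(\tau_i-\tau_{i-1})+O(\delta)T$. Both facts are trivial for $i=1$.

Since $x_i(\tau_i)=2$, the first assertion of (8) follows. Conservation of work and (6) give
$$\rho_i\tau_i\le(1-R_{i-1})(\tau_i-\tau_{i-1})+O(\delta)T,$$
which is the second assertion.

Take $s'=\tau_{k-1}'$. Summing the inequalities in (8) gives the lower bound on $s'$. At most $s_3$ work of commodity $k$ departs before $s_3$. By (7) and (T2), only $O(\delta)T$ departs in $[s_3,\tau_{k-1}]$. At most $O(T_{k-1})$ departs in $[\tau_{k-1},s']$. ∎

**Divergence.** Put $2\zeta=\rho_n/(1-R_{n-1})-1>0$. Let $\mathcal R$ be the set of ordered states with $W_{n-1}\le T_{n-1}$, $q_B^n\le\delta/8$ and $L_n\ge L^*$, where $L^*$ is a large constant. It contains the state in which $x_n=L^*$ and all other queues are empty.

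Consider an ordered ideal trajectory that starts sufficiently near $\mathcal R$. By (T4), it reaches an $n$-ready time within $O(T_{n-1})$, while $L_n$ loses $O(1/\Lambda)$. Lemma 4 then applies, because $H_n=0$ and $L^*$ is large. The round increases $L_n$ by at least $2\zeta-O(\delta)$. So within time $O(T_n)$, the trajectory reaches a state with $W_{n-1}=0$, with $q_B^n\le\delta/16$, and with $L_n$ larger by at least $\zeta$.

By Lemma 2(a), for small $\varepsilon$, every $\varepsilon$-trajectory starting in $\mathcal R$ returns to $\mathcal R$ within time $O(T_n)$, with $L_n$ larger by at least $\zeta/2$. Iterating proves the theorem. ∎

### C. Proof of Theorem 4

**Construction.** Take a shortest cycle, with commodities $1,\dots,n$ and nodes $v_1,\dots,v_n$, where $n\ge3$. Commodity $i$ visits $v_{i-1}$ and $v_i$, with indices modulo $n$. All other commodities stay empty. By minimality, $v_i$ is used only by $i$ and $i+1$, and these $n$ commodities share no other node.

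Call $i$ *forward* if it visits $v_{i-1}$ before $v_i$, and *backward* otherwise. After reversing the cycle if necessary, at least two commodities are forward. After rescaling queues and time, all buffers are at least $1$ and drop by at least $1$ on each hop between internal nodes. We abbreviate $b_{v_i}$ to $b_i$.

Constants in $O(\cdot)$ now depend only on the routes and buffers. Take $\theta$ small and $M=1/\theta$. Commodity $i$ has $\lambda_i=3/4$. Its link into $v_i$ has capacity $M$, and its later links have capacity $1$. Its earlier links have capacity $1+\theta$ if $i$ is forward, and $2$ if $i$ is backward.

Let $y_i=q_{v_i}^i$, and let $z_i$ be the preceding queue of $i$. Let $Z_i$ be the amount of $i$ at $v_{i-1}$ and later nodes. Define
$$D_i=(b_i-y_i)+\sum_{u\text{ before }v_i}(b_i+2\theta-q_u^i)^+,$$
where the sum includes the source.

**Ideal estimates.** Along ordered ideal trajectories, the following hold.

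**(C0)** *Every link of $i$ after $v_{i-1}$ has $\hat c_e\ge1$.*

We use downward induction on the head $j$, for all commodities at once. The case $\beta_j=1$ is clear. Otherwise apply Lemma 1(b). If it supplies commodity $i$, the induction hypothesis gives the claim. If it supplies another commodity, then $j=v_i$ and that commodity is $i+1$. The induction hypothesis then gives $2\beta_j\ge1$, so $\hat c_e\ge M/2$.

**(C1)** *If $y_{i-1}<b_{i-1}$ and $L_i>0$, then $\dot L_i\le-1/4$.*

Let $j$ follow the last nonempty queue of $i$. If $j\ne v_i$, then $\beta_j=1$. If $j=v_i$, only $i+1$ can be present there, so Lemma 1(b) and (C0) give $\beta_j\ge1/2$. Apply Lemma 1(c).

**(C2)** *Suppose $x_i>b_i+1$ and $D_i>0$. If $i$ is backward, then $\dot D_i\le-1/(2N)$. If $i$ is forward and $y_{i-1}<1/2$, then $\dot D_i\le-\theta$.*

First suppose $z_i<b_i+2\theta$. Let $u$ be the first node at which the queue of $i$ is below this level. It is not the source and it is not full, so its entering link runs at capacity. The queues from $u$ to $v_i$ therefore gain at total rate at least $1$ if $i$ is backward, and at least $\theta$ if $i$ is forward. This total rate equals $-\dot D_i$.

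Otherwise $D_i=b_i-y_i$, and the link into $v_i$ carries $M\beta_{v_i}$. If $\beta_{v_i}\ge2/M$, then $\dot y_i\ge1$. If not, $v_i$ is full and contains commodity $i+1$, which enters at rate at most $4/M\le1/2$. By Lemma 1(a) and (C0), that queue falls at rate at least $1/(2N)$. Hence $\dot y_i\ge1/(2N)$.

**(C3)** *If $i$ is forward, then $\dot Z_i\le\theta$. If also $z_{i-1}>b_{i-1}$, then $Z_i+\frac2M(b_{i-1}-y_{i-1})$ has nonpositive derivative whenever it is positive.*

When $Z_i>0$, commodity $i$ departs at rate $1$ by (C0). This gives the first assertion. When $z_{i-1}>b_{i-1}$, commodity $i$ enters $v_{i-1}$ at rate at most $2\beta_{v_{i-1}}\le\frac2M(\dot y_{i-1}+1)$. This gives the second assertion if $Z_i>0$. If $Z_i=0$ and $y_{i-1}<b_{i-1}$, the node is not full, and $\dot y_{i-1}\ge M-1$.

**Estimates for small $\varepsilon$.** Say that $i$ *presses* when $z_i\ge b_i+\theta$. This holds whenever $D_i\le\theta$. Lemma 2(b), with $\eta=\theta/2$, gives the first three statements below for ordered $\varepsilon$-trajectories. Each hypothesis is assumed throughout $[s,t]$.

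- **(E1)** If $y_{i-1}\le b_{i-1}-\theta$, then $L_i(t)\le[L_i(s)-(t-s)/5]^++\theta$.
- **(E2)** Suppose $x_i\ge b_i+2$, and also $y_{i-1}\le1/4$ if $i$ is forward. Then $D_i(t)\le[D_i(s)-r_i(t-s)]^++\theta$, where $r_i=\theta/2$ for forward $i$ and $r_i=1/(4N)$ for backward $i$.
- **(E3)** For forward $i$, we have $Z_i(t)\le Z_i(s)+2\theta(t-s)+\theta$. If $i-1$ presses, then $Z_i(t)\le Z_i(s)+O(\theta)$.
- **(E4)** If $i-1$ presses, then $L_i(t)\ge L_i(s)+0.7(t-s)-O(1)$.

For (E4), note that commodity $i-1$ enters $v_{i-1}$ at rate at least $M\beta_{v_{i-1}}/2$, and in total amount at most $t-s+b_{i-1}$. So at most $4(t-s+b_{i-1})/M$ of commodity $i$ enters that node.

**One stage.** Let $i$ be forward, and let $m\ne i$ be the next forward commodity around the cycle. Suppose the state at time $0$ is ordered and
$$L_i=X,\qquad y_i\le1/4,\qquad L_j\le2\theta\quad(j\ne i),\tag{9}$$
where $X$ is large depending on $\theta$. We show that within time $O(X)$, condition (9) holds for $m$ with a backlog of at least $2X$.

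*Step 1: The commodities $i,\dots,m-1$ drain in turn.* Let $\tau\le\infty$ be the first time at which $Z_m=1/4$. Until $\tau$ we have $y_m\le1/4$. Apply (E1) successively to the commodities that come after $m$ and before $i$. Until $\tau$, their backlogs are at most $3\theta$, and at most $\theta$ from time $10\theta$ on. In particular, $y_{i-1}\le1/4$ until $\tau$.

Put $t_{i-1}=0$. For $j=i,\dots,m-1$, let $t_j$ be the first time from $t_{j-1}$ on at which $L_j\le\theta$, or $\tau$ if that comes earlier. Inductively, (E1) applies to $j$ between $t_{j-1}$ and $\tau$. If $t_j<\tau$, it keeps $L_j\le2\theta$ from $t_j$ until $\tau$. It also gives $t_j\le u+5L_j(u)$ for $u\in[t_{j-1},t_j]$. Therefore
$$t_j=O(X),\qquad x_j\ge b_j+2\ \text{ on }[t_{j-1},\,t_j-O(1)].\tag{10}$$
Since $\dot L_i\ge-1/4$, we also have $t_i\ge\min\{\tau,4(X-\theta)\}$.

*Step 2: Commodity $i$ starts to press.* Let $s$ be the first time at which $y_i=b_i-\theta$. Until $s$, (E1) keeps $L_{i+1},\dots,L_m$ at most $3\theta$, so $s\le\tau$. By (E2), $s=O(1/\theta)$, and hence $s\le t_i$. The state is ordered, so $D_i(s)=O(\theta)$. By (E2) and (10), commodity $i$ presses on $[s+O(1),\,t_i-O(1)]$.

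*Step 3: The blocking reaches $m$.* Let $j\in\{i+1,\dots,m\}$, and suppose $j-1$ presses on $[s+O(1),\,t_{j-1}-O(1)]$. By (E4),
$$L_j(u)\ge0.7(u-s)-O(1)\qquad(s\le u\le t_{j-1}).\tag{11}$$
If $j\ne m$, then $j$ is backward. By (10) and (11), $x_j\ge b_j+2$ on $[s+O(1),\,t_j-O(1)]$. Since $D_j=O(1)$, (E2) shows that $j$ presses on an interval of the same form. By induction, $m-1$ presses on $[s+O(1),\,t_{m-1}-O(1)]$, and (11) holds for $j=m$. Some of these intervals may be empty, which does not affect the argument.

*Step 4: The backlog doubles.* Apply (E3) on the pressing interval of $m-1$, and on the rest of $[s,t_{m-1}]$, which has length $O(1)$. This gives $Z_m(t_{m-1})=O(\theta)<1/4$. Hence $t_{m-1}<\tau$, and so $t_{m-1}\ge4(X-\theta)$. By (11), $L_m(t_{m-1})\ge2X$. At this time $y_m\le Z_m<1/4$, and Step 1 shows that all other backlogs are at most $2\theta$. This is (9) for $m$.

Throughout the stage we have $|q|\ge X/2$. Indeed, $L_i\ge X/2$ until time $2X$, and (11) applies to $L_m$ afterwards. Now start with a large backlog at one forward source and all other queues empty, and iterate. The values of $X$ at least double, so the total time up to the end of a stage is $O(X)$ for that stage. Hence $\liminf_t|q(t)|/t>0$. ∎
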